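# Pessimistic Semi-supervised Learning beyond Two Classes: Exact Limits for Margin-based Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose unlabeled data may be used only if they cannot increase the surrogate loss, whatever their labels are. For two classes and decreasing margin-based losses, Krijthe and Loog proved that no improvement is then possible. We determine how far this extends to multiclass classifiers built from the same losses. The impossibility holds on all samples exactly when the output code satisfies Kraft's inequality with equality. For one-versus-all logistic regression it fails at almost every unlabeled sample. If all $K\ge3$ class posteriors are at least $\varepsilon$, the sharp bound on the fraction of excess loss that can be removed safely, over all codes, is $(\sqrt{1-\varepsilon}+\sqrt{\varepsilon/(K-1)})^{-2}$. With heavy tails and no such bound on the posteriors, safe learning can even improve the rate of convergence.

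## 1 Introduction

Unlabeled data can harm a classifier, so it is natural to ask for methods that provably do no harm. Krijthe and Loog (2018) call a classifier *safe* if its surrogate loss on the labeled and unlabeled objects together is at most that of the supervised classifier, for every labeling of the unlabeled objects. They show that decreasing losses, such as the logistic and hinge losses, allow no safe improvement. They work with two classes and regard this as a matter of convenience.

### 1.1 Safety with Several Classes

Binary classifiers are commonly extended to $K$ classes through an output code, such as one-versus-all or one-versus-one. Every binary subproblem then falls under the impossibility theorem. However, the worst-case labels of the subproblems need not come from a single class. We study when a learner can exploit this, and by how much.

### 1.2 What Is Measured

We keep the criterion of Krijthe and Loog: the same surrogate loss, the same regularization parameter and the worst case over all labelings. Where we make assumptions on a distribution, they serve only to analyze how often a safe gain exists and how large it is. Safety itself never depends on them.

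### 1.3 Outline

Section 3 characterizes the codes for which no sample can be improved (Theorem 1), and gives a wider class of methods for which large noisy samples cannot be improved (Theorem 2). Section 4 proves the converse of the latter (Theorem 3). It then gives the sharp bound on the gain (Theorem 4) and an example with a faster rate (Theorem 5). Section 5 applies the results to common methods, and Section 6 relates them to earlier work. The longer proofs are in the supplementary material.

## 2 Preliminaries

A *code* is a matrix $M\in\{-1,0,1\}^{K\times B}$, with a row for each class and a column for each binary problem (Allwein et al., 2000). We require that each column contains both $+1$ and $-1$, that no two columns agree up to sign, and that any two rows have opposite nonzero entries in some column.

The loss $\phi:\mathbb R\to[0,\infty)$ is convex, nonincreasing, and differentiable at $0$ with $\phi'(0)<0$. Elsewhere $\phi'$ is the right derivative. Thus $\phi(-a)\ge|\phi'(0)|a$ for $a\ge0$. Moreover $\phi'$ is negative on the negative axis and tends to $0$ at $+\infty$, so it is not almost everywhere a polynomial. We write $\sigma(a)=(1+e^{-a})^{-1}$.

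### 2.1 Empirical Risk Minimization

A classifier is a $d\times B$ matrix $W$ with columns $w_b$. Matrices carry the Frobenius inner product. Given $L$ labeled objects and a fixed $\lambda>0$, let
$$
\ell(W;x,k)=\sum_{b:M_{kb}\ne0}\phi(M_{kb}w_b^\top x),\qquad R(W)=\sum_{i=1}^L\ell(W;x_i,y_i)+\lambda\|W\|^2 .
$$
The supervised classifier $W_{\sup}$ is the unique minimizer of $R$. For a labeling $\mathbf y$ of $U$ unlabeled objects $x_u$, put
$$
D(W,\mathbf y)=R(W)-R(W_{\sup})+\sum_{u}\big[\ell(W;x_u,y_u)-\ell(W_{\sup};x_u,y_u)\big].
$$

**Definition 1.** A classifier $W$ is *safe* if $\max_{\mathbf y}D(W,\mathbf y)\le0$. A sample is *improvable* if some $W\ne W_{\sup}$ is safe.

For such a $W$, strict convexity shows that $(W+W_{\sup})/2$ is strictly better than $W_{\sup}$ under every labeling.

We use one standard fact repeatedly. If finite convex functions on a Euclidean space converge pointwise, deterministically or in probability, to a function with a unique minimizer, then their minimizers converge to it in the same sense (Hjort and Pollard, 1993).

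## 3 Limits of Safe Semi-supervision

### 3.1 Arbitrary Samples

Let $m_k$ be the number of nonzero entries in row $k$. The vectors in $\{-1,1\}^B$ that agree with these entries form a subcube of relative size $2^{-m_k}$. The $K$ subcubes are disjoint, which gives Kraft's inequality $\sum_k2^{-m_k}\le1$.

**Theorem 1.** *Fix $M$, $\phi$ and $\lambda$. If $\sum_k2^{-m_k}=1$, no sample is improvable. Otherwise there are samples with $d=B$ and $U=1$ on which the guaranteed gain is arbitrarily large.*

*Proof.* If equality holds, the subcubes cover $\{-1,1\}^B$. Let $W=W_{\sup}+V$ with $V\neq0$. For each $x_u$, choose signs $s_b$ with $s_bv_b^\top x_u\le0$, and assign the class whose subcube contains $s$. No margin of an unlabeled object increases, so $D(W,\mathbf y)\ge R(W)-R(W_{\sup})>0$.

For the converse, we first construct labeled data for which $W_{\sup}$ is invertible. Let $S_a$ be the support of column $a$, and let $T$ be large. On coordinate axis $a$ of $\mathbb R^B$, place:

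- an object of class $k$ at $TM_{ka}$, for each $k\in S_a$;
- objects of class $k$ at both $T$ and $-T$, for each $k\notin S_a$;
- one object at $1$, from a class with $M_{ka}=1$.

The objective separates into a scalar problem for each entry $W_{ab}$. Each has value at most $2K\phi(0)$ at zero, so the entries of $W_{\sup}$ are bounded uniformly in $T$.

A diagonal entry minimizes $|S_a|\phi(Tw)+\phi(w)+\lambda w^2$. The first term is nonincreasing, so this entry is at least the minimizer of $\phi(w)+\lambda w^2$, which is positive.

Now let $b\ne a$, with $S_b$ not a proper subset of $S_a$. Either $S_b\setminus S_a$ is nonempty, or $S_b=S_a$ and $M_{ka}M_{kb}$ takes both signs. In both cases the scalar objective contains $\phi(Tw)+\phi(-Tw)$, which forces $W_{ab}=O(1/T)$. With the indices ordered by support size, every limit point of $W_{\sup}$ is therefore triangular with positive diagonal. Fix $T$ so that $W_{\sup}$ is invertible.

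Take a sign vector $s$ in none of the subcubes, solve $W_{\sup}^\top x=s$, and use $tx$ as the unlabeled object. Every class $k$ has a column with $M_{kb}s_b=-1$, so $\ell(W_{\sup};tx,k)\ge\phi(-t)$. Since $\ell(0;tx,k)\le B\phi(0)$, we get $\max_{\mathbf y}D(0,\mathbf y)\to-\infty$ as $t\to\infty$. ∎

### 3.2 Beyond Constructed Samples

We next ask what happens on a large random sample. Following Patrini et al. (2016), call $\phi$ *linear-odd* if $\phi(-a)-\phi(a)=\beta a$, where necessarily $\beta>0$. The logistic loss is an example.

**Assumption A.**

1. Objects are i.i.d. with $x=(1,t)$, where $t$ has a positive density on $\mathbb R^{d-1}$. All posteriors $P(k\mid x)$ are positive, and $\mathbb E\,\phi(-c\|x\|)<\infty$ for all $c>0$.
2. The risk $\mathbb E\,\ell(W;x,y)$ has a unique minimizer $W^*$. Its *slopes*, meaning its columns without the intercept, are nonzero and pairwise nonparallel.
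3. Either $\phi$ is differentiable and linear-odd, or $\phi(-a)-\phi(a)$ is not a polynomial.

The hinge, squared hinge and exponential losses satisfy the second alternative in item 3.

**Definition 2.** Let $\mathcal A$ be the space of $\alpha\in\mathbb R^B$ such that $M\alpha$ is a constant vector and $\alpha_b=0$ whenever column $b$ contains a zero. If $\phi$ is linear-odd, the space $\mathcal V$ of *neutral shifts* consists of the $d\times B$ matrices whose rows lie in $\mathcal A$. Otherwise $\mathcal V=\{0\}$.

For a linear-odd loss and $m=\pm1$,
$$
\phi(ma)=\tfrac12[\phi(a)+\phi(-a)]-\tfrac12\beta ma. \tag{1}
$$
It follows that
$$
\ell(W+V;x,k)-\ell(W;x,k)\ \text{ does not depend on }k\text{ when }V\in\mathcal V. \tag{2}
$$

We will show that neutral shifts are asymptotically the only safe directions. The first step uses the classical device of annihilating ridge functions by directional derivatives (see Diaconis and Shahshahani, 1984).

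**Lemma 1.** *Let the slopes of $W^*$ be nonzero and pairwise nonparallel. Suppose that $\sum_b\delta_b(t)\,G_b(w_b^{*\top}x)=0$ for almost every $t$, with $\delta_b$ affine and $G_b$ measurable and locally bounded. If $\delta_b\not\equiv0$, then $G_b$ is almost everywhere a polynomial.*

*Proof.* Change coordinates affinely so that $w_b^{*\top}x=t_1$. For each $b'\ne b$, choose a vector $h_{b'}$ that has first coordinate $1$ and is orthogonal to slope $b'$. In the sense of distributions, $\partial_{h_{b'}}^2$ annihilates term $b'$. The product of these operators therefore annihilates $\delta_b(t)G_b(t_1)$ as well. On functions of $t_1$, this product acts as the derivative of order $2B-2$.

If $\delta_b$ depends on some $t_j$ with $j>1$, a further derivative in $t_j$ gives $G_b^{(2B-2)}=0$. Otherwise $\delta_bG_b$ is a polynomial in $t_1$. Since $G_b$ is locally bounded, that polynomial is divisible by $\delta_b$. ∎

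Let $\nabla\ell(W;x,k)$ be the subgradient with columns $M_{kb}\phi'(M_{kb}w_b^\top x)x$. Put $\gamma=\sum_u\nabla\ell(W_{\sup};x_u,y_u)$, using the true labels. Write $V^\perp$ for the component of $V$ orthogonal to $\mathcal V$.

**Lemma 2.** *Under Assumption A, let $L,U\to\infty$. Then $\gamma=o_P(U)$. Moreover, there is $c>0$ such that, with probability tending to one, every safe $W_{\sup}+V$ satisfies*
$$
cU\|V^\perp\|\le\|\gamma\|\,\|V\|. \tag{3}
$$

*Proof.* Define
$$
h(W,V;x,y)=\max_k\langle V,\nabla\ell(W;x,k)-\nabla\ell(W;x,y)\rangle\ge0 .
$$
By (2), $h$ is unchanged when $V$ is replaced by $V^\perp$.

We first show that $\mathbb E\,h(W^*,V;x,y)=0$ implies $V\in\mathcal V$. As all posteriors are positive, $\langle V,\nabla\ell(W^*;x,k)\rangle$ is then independent of $k$ for almost every $x$. Subtracting its values at two classes $k,k'$ gives the identity of Lemma 1, with
$$
\delta_b=v_b^\top x,\qquad G_b(a)=M_{kb}\phi'(M_{kb}a)-M_{k'b}\phi'(M_{k'b}a).
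$$
Suppose $v_b\ne0$. If column $b$ contained a zero, choosing entries $1$ and $0$ would make $\phi'$ a polynomial, which it is not. Choosing entries $1$ and $-1$ shows that $\phi'(a)+\phi'(-a)$ is almost everywhere a polynomial. Hence $\phi(-a)-\phi(a)$ is a polynomial, and $\phi$ is linear-odd by item 3. By (1), $\sum_bM_{kb}v_b$ must then be independent of $k$. Thus $V\in\mathcal V$.

By compactness, $\mathbb E\,h(W^*,V;x,y)\ge2c>0$ on the unit sphere of $\mathcal V^\perp$. To transfer this to the sample, let
$$
\omega_r(x)=\max_k\sup_{\|W-W^*\|\le r}\|\nabla\ell(W;x,k)-\nabla\ell(W^*;x,k)\|.
$$
Convexity gives the integrable envelope $\|x\|\,|\phi'(a)|\le\phi(-(s+1)\|x\|)$ for $|a|\le s\|x\|$. The scores at $W^*$ have no atoms, and $\phi'$ has at most countably many jumps. Dominated convergence therefore gives $\mathbb E\,\nabla\ell(W^*;x,y)=0$, and $\mathbb E\,\omega_r\to0$ as $r\to0$.

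We have $W_{\sup}\to W^*$ in probability. Replacing $W^*$ by $W_{\sup}$ thus changes the sample averages of $\nabla\ell$ and $h$ by $o_P(1)$, uniformly over $\|V\|=1$. In particular $\gamma=o_P(U)$. Also, $h$ is Lipschitz in $V$ with an integrable constant, so its law of large numbers is uniform on the sphere. With probability tending to one, we obtain $\sum_uh(W_{\sup},V;x_u,y_u)\ge cU\|V^\perp\|$ for all $V$. By convexity and the optimality of $W_{\sup}$,
$$
\max_{\mathbf y}D(W_{\sup}+V,\mathbf y)\ge\sum_u\max_k\langle V,\nabla\ell(W_{\sup};x_u,k)\rangle\ge\langle V,\gamma\rangle+cU\|V^\perp\|.
$$
This proves (3). ∎

**Theorem 2.** *Under Assumption A, suppose that $\phi$ is not linear-odd or that $\mathcal A=\{0\}$. Then the probability that the sample is improvable tends to zero as $L,U\to\infty$.*

*Proof.* Here $V^\perp=V$, so (3) forces $V=0$ once $\|\gamma\|<cU$. ∎

## 4 Possibilities for Safe Semi-supervision

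In the remaining case there is a simple learner:
$$
W_{\rm semi}=W_{\sup}+\arg\min_{V\in\mathcal V}D(W_{\sup}+V,\mathbf y). \tag{4}
$$
By (2), this convex objective does not depend on $\mathbf y$. Since $V=0$ is feasible, $W_{\rm semi}$ is safe on every sample, and it gains the same amount under every labeling. For one-versus-all with $K\ge3$, the space $\mathcal A$ is spanned by $(1,\dots,1)$, so (4) adds one common vector to all columns.

**Theorem 3.** *(a) Under Assumption A, suppose that $\phi$ is linear-odd and $\mathcal A\ne\{0\}$. With probability tending to one as $L,U\to\infty$, the classifier $W_{\rm semi}$ is strictly better than $W_{\sup}$ under every labeling.*

*(b) Consider one-versus-all logistic regression with $K\ge3$ and $x=(1,t)$. Fix any labeled sample for which $W_{\sup}$ has a nonzero slope, and any $U\ge1$. The same strict improvement holds for Lebesgue-almost every unlabeled sample.*

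*Proof.* Take $\alpha\in\mathcal A\setminus\{0\}$ and put $\rho_W(x)=\sum_b\alpha_bM_{1b}\phi'(M_{1b}w_b^\top x)$. As $\nabla R(W_{\sup})=0$, the gradient of $v\mapsto D(W_{\sup}+v\alpha^\top,\mathbf y)$ at zero is
$$
\sum_u\rho_{W_{\sup}}(x_u)\,x_u .
$$
It suffices to show that this is nonzero. If it vanishes while $\rho_{W_{\sup}}(x_u)\ne0$, then $x_u$ is determined by the other objects, because its first coordinate is $1$. This event has measure zero. So we only need one $u$ with $\rho_{W_{\sup}}(x_u)\ne0$.

(a) By Lemma 1, $\rho_{W^*}\not\equiv0$. By continuity, $\rho_W\neq0$ on a fixed ball of inputs for all $W$ near $W^*$. With probability tending to one, $W_{\sup}$ is that near and some $x_u$ lies in the ball.

(b) With $\alpha=(1,\dots,1)$ we have $\rho_W(x)=\sum_k\sigma(w_k^\top x)-1$. This is analytic, so its zero set is null unless it vanishes identically. Choose a line along which every nonconstant score is nonconstant. Say $n_+$ scores increase along it and $n_-$ decrease, so that $n_++n_-\ge1$. At the two ends of the line, $\sum_k\sigma(w_k^\top x)$ tends to $n_++s$ and $n_-+s$, where $s$ is the sum of $\sigma$ over the constant scores. Both limits equal $1$ only if $n_+=n_-=1$ and there are no constant scores. That would mean $K=2$. ∎

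### 4.1 The Size of the Gain

Let $\mathbf y^*$ be the true labeling, and define
$$
\mathcal E=-\min_WD(W,\mathbf y^*),\qquad \mathcal G=-\min_{W\text{ safe}}D(W,\mathbf y^*),\qquad \mathcal G_0=-D(W_{\rm semi},\mathbf y^*).
$$
Here $\mathcal E$ is the excess loss of the supervised classifier over one trained with all labels. The quantity $\mathcal G$ bounds the gain of every safe learner, even one that is told $\mathbf y^*$.

**Assumption B.** Assumption A holds, $\mathbb E\|x\|^2<\infty$, and $\phi$ is linear-odd with a bounded continuous second derivative.

Let $H$ be the Hessian of the risk at $W^*$. It is block diagonal, with one block $H_b$ for each column. Each block is positive definite, because $\phi''>0$ on some interval and $t$ has full support. Put
$$
Q(g)=\sum_bg_b^\top H_b^{-1}g_b,\qquad Q_{\mathcal V}(g)=\max_{V\in\mathcal V}\big\{2\langle V,g\rangle-\langle V,HV\rangle\big\}.
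$$
Let $\xi$ be a centered Gaussian matrix with the covariance of $\nabla\ell(W^*;x,y)$.

**Lemma 3.** *Under Assumption B, as $L,U\to\infty$,*
$$
\frac{2L}{U}(\mathcal E,\mathcal G,\mathcal G_0)\ \xrightarrow{d}\ \big(Q(\xi),Q_{\mathcal V}(\xi),Q_{\mathcal V}(\xi)\big).
$$
*All safe classifiers lie within $O_P(1/L)$ of $W_{\sup}+\mathcal V$.*

So (4) is optimal among safe learners to first order, at every such distribution. The fraction of the limiting excess loss that can be removed safely is
$$
\Phi=\mathbb E\,Q_{\mathcal V}(\xi)\big/\mathbb E\,Q(\xi).
$$
It is zero for two classes. The next theorem determines how large it can be for more.

**Theorem 4.** *Let $K\ge3$ and $0<\varepsilon<1/K$. Over all dimensions, all codes with $K$ rows, and all losses and distributions satisfying Assumption B and $P(k\mid x)\ge\varepsilon$,*
$$
\sup\Phi=\Big(\sqrt{1-\varepsilon}+\sqrt{\tfrac{\varepsilon}{K-1}}\Big)^{-2}.
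$$
*The supremum is unchanged if only one-versus-all logistic regression is allowed.*

For $K=3$ and $\varepsilon=0.01$, the bound is about $0.88$. As $\varepsilon\to0$, the best factor by which the excess loss can be divided grows like $\frac12\sqrt{(K-1)/\varepsilon}$.

### 4.2 A Faster Rate

Theorem 4 limits the gain to a constant factor. Outside its assumptions, more is possible. We state this for unlimited unlabeled data, that is, for a known input distribution. Then (4) selects the neutral shift with the smallest risk. By (2), this needs no further labels and cannot increase the risk under any conditional distribution of the labels.

**Theorem 5.** *For every $\theta\in(0,1)$ there is a three-class distribution on $\mathbb R^2$ with the following property. For one-versus-all logistic regression with any fixed $\lambda>0$, the excess risk of $W_{\sup}$ is of exact order $L^{-\theta}$ in probability, while that of $W_{\rm semi}$ is $O_P(\log^2L/L)$.*

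## 5 Examples

Table 1 applies Theorems 1–3 to common codes. A code without zeros and with $B\ge K$ has $\mathcal A\ne\{0\}$, since constancy of $M\alpha$ imposes only $K-1$ equations.

**Table 1.** Existence of safe improvements, with $K\geq3$ except in the first row. The last two columns hold with probability tending to one under Assumption A.

| Code | $\sum_k2^{-m_k}$ | Some sample, any loss | Large samples, logistic | Large samples, hinge or exponential |
|---|---|---|---|---|
| Two classes | $1$ | no | no | no |
| Tree of binary splits | $1$ | no | no | no |
| One-versus-one | $K2^{1-K}$ | yes | no | no |
| One-versus-all | $K2^{-K}$ | yes | yes | no |
| No zeros, $B\ge K$ | $K2^{-B}$ | yes | yes | no |

Trees are not the only codes with Kraft sum one. Another has the five rows $(1,1,1)$, $(-1,-1,-1)$, $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$.

## 6 Discussion

The closest work is Krijthe and Loog (2018), and the first paragraph of our proof of Theorem 1 is their choice of an adversarial labeling. Guarantees over all labelings were known for generative models (Loog, 2016) and for least squares (Krijthe and Loog, 2017); see the survey by Mey and Loog (2019). The least squares paper asks for similar guarantees under other losses. Theorem 3 provides one for the logistic loss.

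The idea that inconsistent predictions can be improved without knowing the outcome is old. De Finetti (1974) proved it for the quadratic score, and Predd et al. (2009) for proper scoring rules. Hastie and Tibshirani (1998) and Zadrozny (2001) reconcile the outputs of binary classifiers one object at a time. Mohri et al. (2025) prove improvement by Bregman projection onto convex sets of coherent models. Loog (2010) used label-free identities between parameters for semi-supervised learning. Our neutral shifts combine this idea with the factorization (1) of Patrini et al. (2016). The difference here is that a single linear classifier must serve all unlabeled objects, and Theorem 2 shows that this often removes every gain. To our knowledge, the two characterizations, the sharp constant and the rate separation are new.

Sokolovska et al. (2008) and Xu et al. (2025) obtain first-order gains from unlabeled data under misspecification, with guarantees on the asymptotic variance. Mani et al. (2025) show, for mean estimation, that a guarantee of that kind can fail at finite sample sizes. The gain in Lemma 3 is also of first order, and the learner that attains it is safe on every individual sample.

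Our gains concern the surrogate loss. By (2), a neutral shift leaves the decision $\arg\min_k\ell(W;x,k)$ unchanged. Lemma 3 is therefore also a limit: under Assumption B, every safe classifier is within $O_P(1/L)$ of one that makes the supervised decisions, although the estimation error is of order $L^{-1/2}$. The examples for Theorems 4 and 5 use rare, remote objects, and we do not claim that gains of their size are typical.

## 7 Conclusion

With more than two classes, a decreasing loss no longer rules out safe improvement. Kraft equality decides whether it is ruled out on every sample. On large noisy samples, improvement is possible exactly when the loss is linear-odd and the code admits a neutral shift. The attainable gain has a sharp bound, and one-versus-all logistic regression approaches it.

## Supplementary Material

### Proof: Lemma 3

Since $\phi''$ is bounded and continuous and $\mathbb E\|x\|^2<\infty$, averaged sample Hessians converge to $H$ uniformly on shrinking neighborhoods of $W^*$. Let $\bar g_L$ and $\bar g_U$ be the averages of $\nabla\ell(W^*;x,y)$ over the labeled and the unlabeled objects. Taylor expansion gives
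$$
W_{\sup}-W^*=-H^{-1}\bar g_L+o_P(L^{-1/2}),\qquad \gamma/U=\bar g_U-\bar g_L+o_P(L^{-1/2}).
$$
Put $s=(1/L+1/U)^{1/2}$. By the central limit theorem, $\xi_L=\gamma/(Us)$ converges in distribution to $\xi$. Let $r=1/(Ls)$, so that $rUs=(L+U)r^2=U/L$ and $r\to0$. Uniformly over bounded $V$,
$$
\frac{2L}{U}D(W_{\sup}+rV,\mathbf y^*)=2\langle V,\xi_L\rangle+\langle V,HV\rangle+o_P(1). \tag{5}
$$
The left side is convex and vanishes at $V=0$, and $H$ is positive definite. Hence the set where the left side is nonpositive has radius $O_P(1)$. Minimizing (5) over all $V$ and over $\mathcal V$ gives the joint limit for $\mathcal E$ and $\mathcal G_0$.

If $W_{\sup}+rV$ is safe, then $V$ belongs to that set. By (3), $\|V^\perp\|=O_P(s)=o_P(1)$, uniformly over such $V$. Dropping $V^\perp$ changes (5) by $o_P(1)$, so
$$
\mathcal G_0\le\mathcal G\le\mathcal G_0+o_P(U/L).
$$
Finally, $r\|V^\perp\|=O_P(rs)=O_P(1/L)$. ∎

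### Proof: Theorem 4, Upper Bound

Put $n=K-1$ and $\tau=\sqrt{1-\varepsilon}+\sqrt{\varepsilon/n}$. Since $1-\varepsilon\ge n\varepsilon$, we have $\tau^2\ge1-\varepsilon+2\varepsilon>1$.

**Step 1: a covering inequality.** Let $A_b$ be proper subsets of the classes, with weights $\alpha_b\ge0$ such that $\sum_{b:k\in A_b}\alpha_b=c$ for every $k$. We claim that each probability vector $\eta$ with entries at least $\varepsilon$ satisfies
$$
\sum_b\alpha_b\sqrt{\eta(A_b)}\ge c\tau. \tag{6}
$$
The left side is concave in $\eta$, so it suffices to treat the extreme points. After renaming the classes, we may take $\eta=(1-n\varepsilon,\varepsilon,\dots,\varepsilon)$.

Set $u_k=\sqrt{\varepsilon/n}$ for $k\ge2$, and choose $u_1$ so that $\sum_ku_k=\tau$. We check that $u(A)\le\sqrt{\eta(A)}$ for every proper subset $A$.

- If $1\notin A$ and $|A|=j\le n$, this reads $j\sqrt{\varepsilon/n}\le\sqrt{j\varepsilon}$, which holds.
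- If $1\in A$ and $A$ omits $j\ge1$ classes, it follows from
$$
\sqrt{1-\varepsilon}-\sqrt{1-j\varepsilon}\le\frac{(j-1)\varepsilon}{\sqrt{1-\varepsilon}}\le(j-1)\sqrt{\varepsilon/n}.
$$

The left side of (6) is therefore at least $\sum_b\alpha_bu(A_b)=c\tau$.

**Step 2: a bound at each input.** Rescale $\phi$ so that $\beta=1$, which does not change $\Phi$. Fix $x$ and let $g=\nabla\ell(W^*;x,y)$. For a column without zeros, $g_b=(q_b-z_b)x$, where
$$
z_b=\tfrac12(1+M_{yb}),\qquad q_b=-\phi'(-w_b^{*\top}x)\in[0,1].
$$
The number $q_b$ is the responsibility of Krijthe and Loog for that column. Put $s_b=\mathbb E[(q_b-z_b)^2\mid x]^{1/2}$. With sums running over the columns without zeros, we claim that
$$
\tau\sum_b\alpha_b(q_b-z_b)\le\sum_b|\alpha_b|s_b\qquad\text{for all }\alpha\in\mathcal A. \tag{7}
$$
The left side does not depend on $y$. We prove (7) for arbitrary $q_b\in[0,1]$.

Replacing $(\alpha_b,q_b,z_b)$ by $(-\alpha_b,1-q_b,1-z_b)$ changes neither side, so assume that all $\alpha_b\ge0$. Raising $q_b$ by $h$ raises the left side by $\tau\alpha_bh$ and the right side by at most $\alpha_bh$. It therefore suffices to take every $q_b=1$. In that case (7) is (6), where $A_b$ is the set of classes with $z_b=0$. These sets are proper because each column contains both signs.

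**Step 3: averaging.** We may assume $\mathcal V\ne\{0\}$. For $V\in\mathcal V$, apply (7) to $\alpha=\pm V^\top x$. Using $(v_b^\top x)^2\le(v_b^\top H_bv_b)(x^\top H_b^{-1}x)$ and the Cauchy–Schwarz inequality,
$$
\tau^2\langle V,g\rangle^2\le\langle V,HV\rangle\sum_bs_b^2\,x^\top H_b^{-1}x\le\langle V,HV\rangle\,\mathbb E[Q(g)\mid x].
$$
Now $Q_{\mathcal V}(g)$ is the maximum of $\langle V,g\rangle^2/\langle V,HV\rangle$ over nonzero $V\in\mathcal V$. Hence $\tau^2\,\mathbb E\,Q_{\mathcal V}(g)\le\mathbb E\,Q(g)$. Both functions are quadratic forms, and $g$ and $\xi$ have the same second moments. So $\Phi\le\tau^{-2}$. ∎

### Proof: Theorem 4, Matching Example

Use one-versus-all logistic regression with $x=(1,t)$ and $t\in\mathbb R^K$. Then
$$
Q_{\mathcal V}(g)=\Big(\sum_kg_k\Big)^{\!\top}\Big(\sum_kH_k\Big)^{-1}\Big(\sum_kg_k\Big).
$$
The distribution will have a bulk that determines $W^*$ and $H$, and a rare remote point that dominates the covariance of the gradient. Let $\eta=(1-n\varepsilon,\varepsilon,\dots,\varepsilon)$.

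**Step 1: the posterior in the bulk.** We need a probability vector $p$ with entries above $\varepsilon$ such that $c_k=p_k(1-p_k)$ is proportional to $\sqrt{1-\eta_k}$. Take $p=(s,\frac{1-s}{n},\dots,\frac{1-s}{n})$. The requirement becomes
$$
\frac{n^2s}{n-1+s}=\sqrt{\frac{n\varepsilon}{1-\varepsilon}} .
$$
At $s=1/K$ the left side is $1$, which exceeds the right side. At $s=\varepsilon$ it is smaller than the right side, because
$$
(n-1+\varepsilon)^2-n^3\varepsilon(1-\varepsilon)=(1-K\varepsilon)\big((n-1)^2-(n^2-n+1)\varepsilon\big)>0 .
$$
The last inequality holds since $(n-1)^2/(n^2-n+1)\ge1/3>\varepsilon$ for $n\ge2$. So there is a solution $s\in(\varepsilon,1/K)$, and all $p_k>\varepsilon$.

**Step 2: the bulk.** Consider the points $t=(\operatorname{logit}\pi_k)_k$, for $\pi$ in any neighborhood of $p$ in the simplex. They lie in no hyperplane. Indeed, if $\sum_ka_k\operatorname{logit}\pi_k$ were constant there, differentiation would make $a_k/(\pi_k(1-\pi_k))$ independent of $k$. As $K\ge3$, the coordinates $\pi_1$ and $\pi_2$ vary independently, and this forces $a=0$.

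Fix a small $\delta>0$. Choose $K+1$ affinely independent such points, with $\pi_k>\varepsilon$ and $\pi_k(1-\pi_k)/c_k\in[1-\delta,1+\delta]$. Give them equal mass, and give each its own $\pi$ as posterior. The unique risk minimizer $W^\circ$ has scores $w_k^\top x=t_k$. With $S=\mathbb E\,xx^\top\succ0$, its Hessian blocks satisfy
$$
(1-\delta)c_kS\preceq H_k^\circ\preceq(1+\delta)c_kS .
$$

**Step 3: the remote point.** Mix in mass $T^{-3/2}$ at $t=(T,\dots,T)$, with posterior $\eta$, and let $T\to\infty$. The risk changes by $O(T^{-1/2})$ on compact sets, so $W^*\to W^\circ$. All scores at the new point are $T(1+o(1))$. Its contribution to the Hessian vanishes, so $H_k\to H_k^\circ$, and every $q_k$ tends to $1$ there.

Put $e=(0,1,\dots,1)^\top$. Since $\sum_k(1-z_k)=n$,
$$
T^{-1/2}\,\mathbb E\,Q_{\mathcal V}(g)\to n^2e^\top\Big(\sum_kH_k^\circ\Big)^{-1}e,\qquad T^{-1/2}\,\mathbb E\,Q(g)\to\sum_k(1-\eta_k)\,e^\top(H_k^\circ)^{-1}e .
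$$
By the choice of $c_k$ and the identity $\sum_k\sqrt{1-\eta_k}=n\tau$,
$$
\lim_{T\to\infty}\Phi\ge\frac{1-\delta}{1+\delta}\cdot\frac{n^2}{\big(\sum_kc_k\big)\big(\sum_k(1-\eta_k)/c_k\big)}=\frac{1-\delta}{1+\delta}\,\tau^{-2}.
$$

**Step 4: smoothing.** Fix a large $T$ and add independent isotropic Gaussian noise to $t$, keeping the labels. The input now has a positive density and all moments. Its posteriors are mixtures of the earlier ones, so they remain at least $\varepsilon$. As the noise variance tends to zero, $W^*$ converges by convexity, and $H$ and the second moments of $g$ converge by dominated convergence. Hence $\Phi$ converges too. The slopes stay close to the coordinate vectors, so Assumption B holds. Since $\delta$ was arbitrary, the supremum is $\tau^{-2}$. ∎

### Proof: Theorem 5

Put $\nu=2/(2-\theta)\in(1,2)$, and let $J$ be a positive integer with $P(J\ge j)=j^{-\nu}$. Let $e=(-1,2)^\top$ and $0<\mu\le1$. We use no intercept. The input is one of $(-1,0)$, $(0,-1)$, $(1,0)$ and $\mu Je$, each with probability $1/4$. The first two get class 2 or 3 by a fair coin, and the last two get class 1.

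Columns 2 and 3 have the same risk $F$. For $s=(s_1,s_2)$,
$$
4F(s)=\tfrac12\sum_{i=1}^2[\phi(s_i)+\phi(-s_i)]+\phi(-s_1)+\mathbb E\,\phi(-\mu Je^\top s).
$$
At $\mu=0$ the minimizer is $(-\log3,0)$. Since $\mathbb EJ<\infty$, we can fix $\mu>0$ so small that the minimizer $s^*$ satisfies $e^\top s^*>0$. Write $w_1,w_2,w_3$ for the columns of $W_{\sup}$.

**Column 1.** At the weight vector $(1,1)\mu^{-1}\log L$, every margin is at least $\log L$. The optimal regularized objective is therefore $O(\log^2L)$. With probability tending to one, each of the points $(\pm1,0)$, $(0,-1)$ and $\mu e$ makes up a fixed positive fraction of the labeled sample. The loss of $w_1$ at each of them is then $O(\log^2L/L)$, and these margins tend to infinity.

Adding any $v$ with $\|v\|\le1$ multiplies these losses by at most a constant, because $\phi(a-h)\le\exp(h)\,\phi(a)$ for $h\ge0$. The remaining points $\mu je$ have larger margins than $\mu e$. So the risk of $w_1+v$ is $O_P(\log^2L/L)$, uniformly over $\|v\|\le1$.

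**Columns 2 and 3.** By convexity, $w_2$ and $w_3$ converge to $s^*$ in probability. On a small ball around $s^*$, the quantity $e^\top s$ is bounded below by a positive constant. The Hessian of each object's loss is thus bounded there, uniformly in $J$. The first two input points bound the population Hessian from below, and likewise the averaged sample Hessian with probability tending to one. Hence the excess risk of each column is comparable to the squared norm of its averaged regularized gradient at $s^*$.

The gradient of one object at $s^*$ has mean zero. Up to a bounded term, it equals $\mu Je$ on the fourth type of input and zero on the others. We now use the stable limit theorem: for i.i.d. nonnegative variables with tail asymptotic to $Ca^{-\nu}$ and $1<\nu<2$, the centered average times $L^{1-1/\nu}$ converges in distribution to a stable law with a density (Feller, 1971, Ch. XVII). The bounded term and the regularizer contribute only $O_P(L^{-1/2})$ to the average. The excess risk of both columns, and hence of $W_{\sup}$, is therefore of exact order $L^{-2(1-1/\nu)}=L^{-\theta}$ in probability.

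**The safe shift.** By (1), the averaged objectives of columns 2 and 3 differ by a linear function. Its coefficient is an average of bounded centered terms from the coin flips, so it is $O_P(L^{-1/2})$. Local strong convexity gives $\|w_2-w_3\|=O_P(L^{-1/2})$.

Add $v=s^*-w_2=o_P(1)$ to all three columns. Their excess risks become $O_P(\log^2L/L)$, zero and $O_P(1/L)$, respectively. The learner uses the common shift with the smallest risk, which exists because $F$ is coercive, so it does at least as well. ∎
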